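\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Stepwise Testing Policies for Flattening an Epidemic Peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far an epidemic can be flattened by a testing campaign that may use any finite number of tests but may lower its daily rate at most $k$ times, counting the final stop. The setting is the deterministic SIDUR model with constant parameters, reproduction number $R_0>1$, and testing specificity $\theta<1$. The peak of the undetected infected always exceeds a positive floor, which is the common height of $k+1$ consecutive waves and is approached for small initial infections. An explicit formula gives the floor, for all $k$ and $\theta$, up to a factor depending only on $R_0$. If the tests are untargeted, or if the testable population is approximated by a constant, the peak is reduced by a factor less than $(2k+1)^2$, and this is sharp as $R_0\to1$. In these cases, no stockpile enables the constant optimal strategy for testing (COST) to gain a factor of nine. In the exact model, for fixed $k$ and $R_0$, the floor vanishes like $(1-\theta)^{2k/(2k+1)}$ as $\theta\to1$, with a constant determined by an Airy equation. For COST with a small initial infection, this gain requires an exponentially precise testing rate.
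\end{abstract}

\section{Introduction}

A testing campaign rests on laboratories, staff, and supply contracts, so its daily volume can be revised only a few times. This makes constant and stepwise testing rates attractive. It also raises a question for the authority that buys the tests: can a larger stockpile make up for a rigid schedule?

Niazi et al.\ \cite{niazi2021,niazi2020} introduced the SIDUR model, in which tests are drawn from a testable population whose size depends on the prevalence and on a specificity parameter $\theta$. Their constant optimal strategy for testing (COST) spends a given stockpile at the constant rate that minimizes the peak. They compute it by equating two peaks, after replacing the testable population by a constant. If the control can instead be tapered continuously, then the optimal policy in related models holds the prevalence at a cap \cite{acemoglu2021,molina2022}, and a large enough budget attains any cap above the initial prevalence.

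The closest results on rigid schedules concern lockdowns in the SIR model. The equal-peak property of a single lockdown is studied in \cite{dilauro2021,morris2021,greene2022}, and \cite{morris2021} finds a constant lockdown to be nearly optimal for the durations considered there. Fujiwara et al.\ \cite{fujiwara2021} optimize the start, end, and strength of one constant lockdown, and find that the best one is weak and leaves two equal waves. Sontag \cite{sontag2023} finds the optimal timing of $k$ complete lockdowns, and his formula shows that they reduce the peak by a factor less than $k+1$. However, these works do not optimize over several phases of arbitrary strength, and the per capita effect of their control does not depend on the prevalence, as it does in the SIDUR model.

In this paper, we determine the lowest peak allowed by $k$ reductions of the testing rate when the stockpile is finite but arbitrary. We call it the \emph{floor} and denote it by $H_k$. For the exact SIDUR model with constant parameters and $\theta<1$, we obtain the following.
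\begin{enumerate}
\item The floor is the height of a chain of $k+1$ equal waves. It is a lower bound for every initial infection, and $k$ constant rates approach it when the initial infection is small. An explicit formula gives it up to a factor independent of $k$ and $\theta$.
\item For $\theta=0$, the peak is reduced by a factor less than $(2k+1)^2$, and no smaller constant works for all $R_0$. The same holds under the approximation of \cite{niazi2021}, and for partial lockdowns that are relaxed at most $k$ times. The last statement is the counterpart, for lockdowns of arbitrary partial strength, of the factor $k+1$ of \cite{sontag2023}.
\item For fixed $k$ and $R_0$, the floor is asymptotic to an explicit multiple of $(1-\theta)^{2k/(2k+1)}$ as $\theta\to1$. The approximation of \cite{niazi2021} misses this effect, because its floor does not depend on $\theta$. It also misses the exponential sensitivity of COST to its rate in this regime.
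\end{enumerate}

Section~\ref{sec:model} sets up the model and studies a single testing phase. Section~\ref{sec:floor} computes the floor. Sections~\ref{sec:square} and~\ref{sec:specific} treat fixed and high specificity, respectively, and Section~\ref{sec:conclusion} concludes.

\section{Model and Policies}\label{sec:model}

\subsection{Model Equations}

In the SIDUR model \cite{niazi2021}, the susceptible, undetected infected, and unidentified recovered populations satisfy
\begin{equation}\label{eq:sidur}
\dot x_S=-\beta x_S\frac{x_I}{N},\qquad
\dot x_I=\beta x_S\frac{x_I}{N}-u\frac{x_I}{x_T}-\gamma x_I,\qquad
\dot x_U=\gamma x_I,
\end{equation}
where $u\ge0$ is the testing rate and $x_T=x_I+(1-\theta)(x_S+x_U)$ is the testable population. The detected and removed compartments do not affect these equations.

\begin{Assumption}
The parameters $\beta,\gamma>0$ and $\theta\in[0,1)$ are constant. Initially, $x_I^0>0$, $x_U^0=0$, and $R_0:=\beta x_S^0/(\gamma N)>1$.
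\end{Assumption}

We measure time in units of $N/(\beta x_S^0)$ and set
\[
i=\frac{x_I}{x_S^0},\qquad i_0=i(0),\qquad v=\frac{Nu}{\beta(x_S^0)^2},\qquad \sigma=\frac1{R_0},\qquad \eps=1-\theta .
\]
As in \cite{niazi2021}, we use the infection time $\xi=\int_0^t i$. A prime denotes $d/d\xi$. Then $x_S=x_S^0e^{-\xi}$ and $x_U=x_S^0\sigma\xi$, so that \eqref{eq:sidur} reduces, without approximation, to
\begin{equation}\label{eq:ode}
i'=g-\frac{v}{i+\eps w},\qquad w(\xi):=e^{-\xi}+\sigma\xi,\qquad g:=-w'=e^{-\xi}-\sigma .
\end{equation}
Herd immunity is reached at $\xi_*=\ln R_0$, where $w$ takes its minimum $w_*=(1+\ln R_0)/R_0$. Without testing, the peak of $i$ is $P+i_0$, where
\[
P:=1-w_* .
\]

We use three auxiliary functions on $(-\infty,\xi_*]$:
\[
G=gw,\qquad \kappa=e^{-\xi}+\frac{g^2}{w},\qquad z=\sqrt{w-w_*}.
\]
The functions $g,w,G,z$ are decreasing. On $[0,\xi_*]$ we have $w\le1$, $|g'|\le1$, and
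\begin{equation}\label{eq:dG}
\frac{d\xi}{w}=-\frac{dG}{\kappa w^2},\qquad \sigma w_*^2\le\kappa w^2\le2 .
\end{equation}
Moreover, $z$ is convex. Indeed, $z^2=\sigma F(y)$ with $y=\xi_*-\xi\geq0$ and $F=e^y-1-y$, and
\[
2FF_{yy}-F_y^2=2e^y(\sinh y-y)\ge0 .
\]
Thus $|z'|$ is non-increasing in $\xi$, and it is at least its limit $\sqrt{\sigma/2}$ at $\xi_*$.

\subsection{Policies with $k$ Reductions}

For $k\ge1$, let $\mathcal U_k$ be the set of bounded functions $v\ge0$ for which there are times $0=t_0\le t_1\le\dots\le t_k<\infty$ such that $v$ is non-decreasing on each \emph{phase} $[t_{j-1},t_j)$ and vanishes on $[t_k,\infty)$. No bound is imposed on the stockpile or on the number of increases. The class $\mathcal U_1$ contains COST for every stockpile, and $\mathcal U_k$ contains every sequence of $k$ constant-rate campaigns, with or without pauses.

For $v\in\mathcal U_k$, the ratio $\dot i/i$ is bounded, so $i$ stays positive. After $t_k$, it does not decrease while $\xi\le\xi_*$. Hence $\xi_*$ is reached in finite time, and $i$ decreases afterwards. We write $M=\max i$ for the peak and $\xi_j=\min\{\xi(t_j),\xi_*\}$. Since there is no testing between $\xi_k$ and $\xi_*$,
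\begin{equation}\label{eq:rebound}
M\ge i(\xi_*)=i(\xi_k)+z(\xi_k)^2>z(\xi_k)^2 .
\end{equation}

\begin{Remark}
Without a limit on the reductions there is no positive floor. For $i_0\le H<P+i_0$, one may wait until $i=H$ and then apply $v=g\,(H+\eps w)$ until $\xi_*$. This is the holding policy of \cite{acemoglu2021,molina2022}, written for \eqref{eq:ode}. It has peak $H$ and tests for a time at most $\xi_*/H$, so it uses a finite stockpile.
\end{Remark}

\subsection{Solution during One Phase}

A \emph{wave} of rate $c>0$ is a solution of
\[
\varphi'=g-\frac{c}{\varphi+\eps w}
\]
on an interval $[a,b]$, with $a<b<\xi_*$, that vanishes at both ends and is positive in between. Its \emph{height} is its maximum. Negative values of $a$ and $b$ are allowed.

\begin{Proposition}\label{prop:wave}
For each $b<\xi_*$ and $H>0$, exactly one wave of height $H$ ends at $b$, and its left end $a$ is continuous in $(b,H)$. There is a point $p\in(a,b)$ such that $\varphi'>0$ on $[a,p)$, $\varphi'<0$ on $(p,b]$, and
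\begin{equation}\label{eq:rate}
\eps G(b)<c=g(p)\big(H+\eps w(p)\big)<\eps G(a).
\end{equation}
\end{Proposition}

\begin{proof}
At a critical point of a wave,
\[
\varphi''=-e^{-\xi}-\frac{c\eps g}{(\varphi+\eps w)^2}<0 .
\]
Hence a wave has exactly one critical point $p$, which is not an endpoint. The signs of $\varphi'$ at $b$, $p$, and $a$ give \eqref{eq:rate}.

Conversely, take $c>\eps G(b)$ and solve backward from $\varphi(b)=0$. The solution is positive just to the left of $b$. While it is non-negative, $g-c/(\eps w_*)\le\varphi'\le g$. Since $g\to\infty$ as $\xi\to-\infty$, it returns to zero and forms a wave. Both zeros are simple, so its left end $a$ and its height $h$ are continuous in $(b,c)$.

Increasing $c$ raises the backward solution, so $h$ is strictly increasing in $c$. By \eqref{eq:rate}, $c\ge g(b)h+\eps G(b)$, and so $h\to0$ as $c\downarrow\eps G(b)$. If $c>\eps G(b-1)$, then $a<b-1$ and
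\[
h\ge\varphi(b-1)\ge\frac{c}{h+\eps w(b-1)}-g(b-1),
\]
so $h\to\infty$ as $c\to\infty$. Therefore $h=H$ has a unique solution $c$, which is continuous in $(b,H)$.
\end{proof}

The next estimate limits the progress toward herd immunity during one phase.

\begin{Proposition}\label{prop:phase}
Let $a\le b\le\xi_*$, $H>0$, and $q\ge1$. Suppose that $i'=g-d$ and $0\le i\le H$ on $[a,b]$, where $0\le d(\xi)\le q\,d(\tilde\xi)$ whenever $a\le\xi\le\tilde\xi<b$. Then
\begin{equation}\label{eq:phase}
z(a)\le q\,z(b)+(q+1)\sqrt H .
\end{equation}
For \eqref{eq:ode} with $v$ non-decreasing, the condition on $d$ holds with
\[
q=q(H):=1+\frac{H}{\eps w_*}.
\]
\end{Proposition}

\begin{proof}
Put $A=z(a)$, $B=z(b)$, and $\delta=\sqrt H$. We may assume $A-\delta\ge B$. With $z$ as the variable, the equation becomes $di/dz=-2z+f$, where $f=d/|z'|$. Since $0\le i\le\delta^2$,
\[
\int_{A-\delta}^{A}f\,dz\ge2\delta(A-\delta),\qquad \int_B^{B+\delta}f\,dz\le2\delta(B+\delta).
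\]
Because $|z'|$ is non-increasing in $\xi$, we have $f(z_1)\le qf(z_2)$ for $z_1\ge z_2>B$. The first integral is therefore at most $q$ times the second, which gives \eqref{eq:phase}.

For \eqref{eq:ode}, $d=v/(i+\eps w)$ satisfies $d(\xi)\le v(\tilde\xi)/(\eps w(\tilde\xi))\le q(H)\,d(\tilde\xi)$.
\end{proof}

Iterating \eqref{eq:phase} produces the polynomials
\[
Q_k(q)=1+2q+2q^2+\dots+2q^k,
\]
since $Q_0=1$ and $Q_{j+1}=qQ_j+q+1$.

\section{The Floor of the Peak}\label{sec:floor}

A low testing rate allows a high wave. A high rate suppresses the wave before much immunity is acquired, and prolonging the phase then brings almost nothing. We show that the best compromise is to let each phase carry one complete wave, with all waves as high as the final rebound.

\subsection{Computation of the Floor}

For $H\in(0,P]$, define $b_k\in[0,\xi_*)$ by $z(b_k)^2=H$. For $j=k,\dots,1$, let $\varphi_j$ be the wave of height $H$ ending at $b_j$. Denote its left end by $b_{j-1}$, its rate by $c_j$, and its maximum point by $p_j$. By \eqref{eq:rate}, $c_1>\dots>c_k$.

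\begin{Proposition}\label{prop:floor}
There is exactly one $H\in(0,P)$ for which $b_0=0$. This value, denoted by $H_k$, has the following properties.
\begin{enumerate}
\item[(i)] For every $i_0>0$ and every $v\in\mathcal U_k$, we have $M>H_k$.
\item[(ii)] For every $\eta>0$ and all sufficiently small $i_0$, the rates $c_1,\dots,c_k$, applied in turn from time zero for suitable finite durations, give $M<H_k+\eta$. If $k=1$, every sufficiently long duration is suitable.
\end{enumerate}
\end{Proposition}

\begin{proof}
The point $b_0$ is continuous in $H$ and is negative for $H=P$. Applying Proposition~\ref{prop:phase} to each wave gives
\begin{equation}\label{eq:chain}
z(b_0)\le\sqrt H\,Q_k(q(H)),
\end{equation}
so $b_0\to\xi_*$ as $H\to0$. Thus $b_0=0$ for some $H$. We prove (i) and (ii) for any such $H$. They identify $H$ as the infimum of $M$ over $i_0$ and $v$, which proves uniqueness.

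(i) Suppose $M\le H$. We claim that $\xi_{j-1}\le b_{j-1}$ implies $\xi_j<b_j$. Otherwise, $v$ is non-decreasing on $[b_{j-1},b_j)$. Then there is $m\in[b_{j-1},b_j]$ such that $v\le c_j$ on $(b_{j-1},m)$ and $v\ge c_j$ on $(m,b_j)$. The difference $\Delta=i-\varphi_j$ satisfies
\[
\Delta'=\frac{c_j-v}{i+\eps w}+\alpha\Delta,\qquad \alpha=\frac{c_j}{(i+\eps w)(\varphi_j+\eps w)} .
\]
Hence $\Delta\exp(-\int\alpha)$ is non-decreasing before $m$ and non-increasing after $m$. It is positive at both ends, where $\varphi_j=0$, so it is positive throughout. This gives $i(p_j)>H$, a contradiction, and proves the claim.

Since $\xi_0=b_0=0$, induction yields $\xi_k<b_k$. Now \eqref{eq:rebound} gives $M>z(b_k)^2=H$, again a contradiction.

(ii) Apply the rate $c_j$ from a state $(\xi,i)$ that is close to $(b_{j-1},0)$ and has $i>0$. The equation is smooth near the graph of $\varphi_j$, and $\varphi_j'(b_{j-1})>0>\varphi_j'(b_j)$. By continuous dependence, the solution stays positive and below $H+\eta$ until it reaches zero at a point close to $b_j$. In real time, the state converges to this zero as $t\to\infty$, because $\dot\xi=i$.

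Thus, for any neighborhood of $(b_j,0)$, there is a neighborhood of $(b_{j-1},0)$ from which every state with $i>0$ is brought into the former by all sufficiently long durations, with $i<H+\eta$ along the way. By the equality in \eqref{eq:rebound}, the rebound from a small neighborhood of $(b_k,0)$ also stays below $H+\eta$. Choosing the neighborhoods backward from $j=k$ to $j=0$ completes the proof.
\end{proof}

In particular, $H_1$ is the limiting peak of COST as first the stockpile tends to infinity and then $i_0$ tends to zero. Delaying the start or raising the rate during the campaign cannot improve on it.

\subsection{Explicit Bounds}

Let $h_k$ be the unique positive root of
\begin{equation}\label{eq:hk}
h\,Q_k\!\left(1+\frac{h}{(1-\theta)w_*}\right)^{2}=P .
\end{equation}

\begin{Proposition}\label{prop:bounds}
For every $i_0>0$ and $v\in\mathcal U_k$,
\begin{equation}\label{eq:main}
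M\,Q_k(q(M))^2>P+i_0 .
\end{equation}
Moreover, for all $k\ge1$ and $\theta\in[0,1)$,
\begin{equation}\label{eq:twosided}
h_k\le H_k\le\frac{6R_0}{w_*^2}\,h_k .
\end{equation}
\end{Proposition}

\begin{proof}
Extend the trajectory to negative $\xi$ with $v=0$, back to the point where $i=i_0+1-w$ vanishes. At that point $z^2=P+i_0$. The extension has $0\le i\le M$, and $v$ is still non-decreasing on the first phase. Apply \eqref{eq:phase} with $H=M$ to each phase, truncated at $\xi_*$, and use $z(\xi_k)<\sqrt M$ from \eqref{eq:rebound}. This proves \eqref{eq:main}. The lower bound in \eqref{eq:twosided} is \eqref{eq:chain} with $b_0=0$.

For the upper bound, put $H=H_k$, $G_j=G(b_j)$, and $L=w_*\sqrt{2\sigma H}$. From \eqref{eq:rate} and $w\le1$,
\begin{equation}\label{eq:mult}
G_{j-1}\ge(1+H/\eps)\,G_j .
\end{equation}
Also by \eqref{eq:rate}, $-\varphi_j'\le(G_{j-1}-G)/w$. Integrating over $[p_j,b_j]$, enlarging the interval, and using \eqref{eq:dG}, we get
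\[
H\le\int_{b_{j-1}}^{b_j}\frac{G_{j-1}-G}{w}\,d\xi\le\frac{(G_{j-1}-G_j)^2}{2\sigma w_*^2}.
\]
Likewise, $H=\int_{b_k}^{\xi_*}(G/w)\,d\xi\le G_k^2/(2\sigma w_*^2)$. Therefore
\begin{equation}\label{eq:add}
G_{j-1}\ge G_j+L,\qquad G_k\ge L .
\end{equation}
Average \eqref{eq:mult} and the first inequality of \eqref{eq:add} with weights $1/6$ and $5/6$. With $\lambda=1+H/(6\eps)$, this gives $G_{j-1}\ge\lambda G_j+5L/6$, and hence
\[
G_0\ge\tfrac56L\,(1+\lambda+\dots+\lambda^k)\ge\tfrac5{12}L\,Q_k(\lambda).
\]
On the other hand, $P=\int_0^{\xi_*}g\ge\int_0^{\xi_*}g|g'|=G_0^2/2$. Put $h=\sigma w_*^2H/6$, so that $q(h)\le\lambda$. Then
\[
P\ge\tfrac{25}{144}\,\sigma w_*^2H\,Q_k(\lambda)^2\ge h\,Q_k(q(h))^2,
\]
which means that $h\le h_k$.
\end{proof}

\begin{Remark}
By \eqref{eq:main}, keeping the peak at or below a cap $H<P$ requires
\[
k>\frac1{\ln q}\,\ln\!\left(1+\frac{q-1}{2q}\Big(\sqrt{P/H}-1\Big)\right),\qquad q=q(H).
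\]
Conversely, for any such $k$ and small enough $i_0$, there are $k$ constant rates that keep the peak below $6R_0w_*^{-2}H$.
\end{Remark}

\section{Testing with a Fixed Specificity}\label{sec:square}

When the prevalence is small compared with $1-\theta$, the infected are a small part of the testable population. The waves are then nearly parabolic, and the floor follows a square law.

\subsection{Computation of the Square Law}

\begin{Proposition}\label{prop:parabolic}
Fix $\theta\in[0,1)$ and let $\Lambda=\int_0^{\xi_*}\sqrt\kappa\,d\xi$. Then
\[
H_k\sim\frac{\Lambda^2}{2(2k+1)^2}
\]
as $k\to\infty$ with $R_0$ fixed, and also as $R_0\to1$ with $k$ fixed. In the latter limit, $H_k/P\to(2k+1)^{-2}$.
\end{Proposition}

\begin{proof}
The implied constants below depend only on $\theta$ and on an upper bound for $R_0$. Since $h_k\le P/(2k+1)^2$, \eqref{eq:twosided} shows that $H=H_k\to0$ in both limits.

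Consider a wave $\varphi$ of the chain, on $[a,b]$. By \eqref{eq:phase}, $q(H)-1=O(H)$, and $|z'|\ge\sqrt{\sigma/2}$, its length is $O(\sqrt H)$. By \eqref{eq:rate},
\[
\frac{c}{\varphi+\eps w}=\frac{G(p)}{w}\,\big(1+O(H)\big),
\]
and so
\[
\varphi'=\frac{G-G(p)}{w}+O(H)=-\kappa(p)(\xi-p)+O(H).
\]
Integrating on each side of $p$ shows that both $\kappa(p)(p-a)^2/2$ and $\kappa(p)(b-p)^2/2$ equal $H+O(H^{3/2})$. Thus
\[
\int_a^b\sqrt\kappa\,d\xi=2\sqrt{2H}+O(H).
\]
For the rebound, $H=w(b_k)-w_*=\sigma(\xi_*-b_k)^2/2+O(H^{3/2})$ and $\kappa(\xi_*)=\sigma$. Hence $[b_k,\xi_*]$ contributes $\sqrt{2H}+O(H)$ to $\Lambda$. Summing gives
\[
\Lambda=(2k+1)\sqrt{2H}\,\big(1+O(\sqrt H)\big).
\]
Finally, as $R_0\to1$, both $\kappa$ and $w''$ tend to one uniformly on $[0,\xi_*]$, so $\Lambda^2/2\sim\xi_*^2/2\sim P$.
\end{proof}

The constant $\Lambda$ does not depend on $\theta$. Thus, when reductions are plentiful, specificity does not change the leading term of the floor. Equal errors and an integral of the square root of a curvature are familiar from the polygonal approximation of convex curves \cite{mcclure1975}.

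In three cases, the square law is a lower bound for every $R_0$.

\begin{Proposition}\label{prop:square}
For all $R_0>1$, $i_0>0$, and $k\ge1$, the inequality
\[
M>\frac{P+i_0}{(2k+1)^2}
\]
holds in each of the following cases:
\begin{enumerate}
\item[(a)] the SIDUR model with $\theta=0$ and $v\in\mathcal U_k$;
\item[(b)] the SIDUR model with any $\theta<1$, with $x_T$ replaced by $(1-\theta)N$, and with $v\in\mathcal U_k$;
\item[(c)] the SIR model without testing and with infection rate $\ell(t)\beta$, where $1-\ell\in\mathcal U_k$ and $\inf\ell>0$.
\end{enumerate}
In each case and for each $k$, the factor $(2k+1)^2$ cannot be replaced by a smaller one that is independent of $R_0$.
\end{Proposition}

\begin{proof}
In each case $i'=g-d$, where $d\ge0$ is non-decreasing on each phase. In (a), this holds because $d=v/(i+w)$ and $(i+w)'=-d\le0$. In (b), $d$ is a constant multiple of $v$. In (c), we use $d\xi=\ell i\,dt$ and obtain $d=\sigma(1/\ell-1)$. The proof of \eqref{eq:main} therefore applies with $q=1$, and $Q_k(1)=2k+1$.

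Sharpness in (a) follows from Propositions~\ref{prop:floor} and~\ref{prop:parabolic}. In (b) and (c), take $b_j=2j\xi_*/(2k+1)$. On $[b_{j-1},b_j]$, the chord of $w$ minus $w$ solves $\varphi'=g-d$ with a constant $d>0$. It is positive inside the interval and has simple zeros at the ends. Since $\sigma\le w''\le1$, its height and the rebound $w(b_k)-w_*$ are at most
\[
\frac{\xi_*^2}{2(2k+1)^2}\le\frac{R_0P}{(2k+1)^2}.
\]
The construction in Proposition~\ref{prop:floor}(ii) gives peaks that exceed this bound by arbitrarily little. Now let $R_0\to1$.
\end{proof}

For $k=1$, case (c) includes the lockdowns optimized in \cite{fujiwara2021}. The optimum reported there for $R_0=2$ has a reproduction number of about $1.23$ during the lockdown. This corresponds to a factor of about eight, close to the universal bound of nine.

\subsection{The Floor for $R_0=3$}

For $R_0=3$, the value used for COVID-19 in \cite{morris2021}, we have $P\approx30.0\%$. The table evaluates Proposition~\ref{prop:square} in the first row and \eqref{eq:main} in the others. Its entries hold for every stockpile.

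\begin{center}
\begin{tabular}{ccc}
\hline
$\theta$ & Peak under COST exceeds & Reductions needed for a cap of $0.1\%$\\
\hline
$0$ & $3.3\%$ & at least $9$\\
$0.9$ & $2.2\%$ & at least $8$\\
$0.99$ & $0.9\%$ & at least $6$\\
\hline
\end{tabular}
\end{center}

\section{Testing with a High Specificity}\label{sec:specific}

Under the approximation $x_T\approx(1-\theta)N$, changing $\theta$ only rescales the testing rate, so the floor does not depend on $\theta$. The exact model behaves differently. For a constant rate $c$, the prevalence is stationary on the curve $i=c/g-\eps w$. Staying near this curve allows immunity to build up at a low prevalence. However, the curve is repelling, so such trajectories resemble the canards of slow--fast systems \cite{benoit1981}. We now quantify the gain and the resulting sensitivity.

\subsection{Computation of the Floor as $\theta\to1$}

For $V>0$, consider
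\begin{equation}\label{eq:limit}
\frac{dY}{d\tau}=I,\qquad \frac{dI}{d\tau}=V-YI,\qquad (Y,I)(0)=(\sqrt2,0).
\end{equation}

\begin{Proposition}\label{prop:airy}
There is exactly one $V>0$, denoted by $\nu$, for which the forward solution of \eqref{eq:limit} passes through $(V,1)$. For fixed $k$ and $R_0$, as $\theta\to1$,
\begin{equation}\label{eq:airy}
H_k\sim\left(\frac{(R_0-1)\,w_*^{k-1}}{\nu\sqrt{R_0}}\right)^{\frac2{2k+1}}(1-\theta)^{\frac{2k}{2k+1}},
\end{equation}
and the rates of the chain satisfy
\begin{equation}\label{eq:geometric}
c_j\sim\eps(1-\sigma)\left(\frac{\eps w_*}{H_k}\right)^{j-1},\qquad 1\le j\le k .
\end{equation}
\end{Proposition}

\begin{proof}
\emph{Uniqueness of $\nu$.} Along \eqref{eq:limit}, we have $0<I\le V\tau$ for $\tau>0$. Thus the solution is global, and $I$ is a function of $Y$ with $dI/dY=V/I-Y$. Its second derivative is $-1$ at every critical point. Hence, if the curve passes through $(V,1)$, its maximum is $1$.

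Suppose that $V_1<V_2$ both have this property, with curves $I_1$ and $I_2$. Near $Y=\sqrt2$ we have $I_2>I_1$, since $I^2\sim2V(Y-\sqrt2)$. At a first crossing we would have $dI_2/dY>dI_1/dY$, which is impossible. Thus $I_2(V_1)>1$, a contradiction. Existence is obtained in the last step below.

\emph{The scales.} Write $H=H_k$ and $G_j=G(b_j)$. From \eqref{eq:hk} and \eqref{eq:twosided}, $H\to0$ and $H/\eps\to\infty$. By \eqref{eq:rate}, $g(p_j)\le\eps/H\to0$. Hence $p_j$ and $b_j$ tend to $\xi_*$ for every $j\ge1$. By \eqref{eq:mult} and \eqref{eq:add},
\begin{equation}\label{eq:large}
G_j/\sqrt H\to\infty,\qquad 0\le j\le k-1 .
\end{equation}

\emph{The rates.} We have $\varphi_j'\ge(G-c_j/\eps)/w$. Integrate from $b_{j-1}$ to the point of the wave where $G=c_j/\eps$, which exists by \eqref{eq:rate}. Using \eqref{eq:dG}, we get $H\ge(G_{j-1}-c_j/\eps)^2/4$. With \eqref{eq:large}, this yields
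\begin{equation}\label{eq:entry}
c_j\sim\eps G_{j-1},\qquad 1\le j\le k .
\end{equation}
On $[p_j,b_j]$, the function $\varphi_j+\eps w$ decreases, so $-\varphi_j'\ge g(p_j)-g$. Integrating and using $|g'|\le1$, we get
\begin{equation}\label{eq:descent}
0\le g(p_j)-g(b_j)\le\sqrt{2H},\qquad 1\le j\le k .
\end{equation}
For $1\le j\le k-1$, \eqref{eq:rate}, \eqref{eq:large}, and \eqref{eq:descent} give $c_j\sim Hg(b_j)\sim HG_j/w_*$. Together with \eqref{eq:entry} and $G_0=1-\sigma$, this proves \eqref{eq:geometric}.

\emph{The last wave.} Rescale by
\[
\xi=\xi_*-\sqrt{H/\sigma}\;Y,\qquad \varphi_k=HI,\qquad c_k=\sqrt\sigma\,H^{3/2}V .
\]
Put $\tilde g=g/\sqrt{\sigma H}$ and $\mu=\eps w/H$. As functions of $Y$, we have $\tilde g\to Y$ and $\mu\to0$ locally uniformly, and $\tilde g\ge Y$. The wave equation becomes $dI/dY=V/(I+\mu)-\tilde g$, which we parametrize as
\begin{equation}\label{eq:rescaled}
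\frac{dY}{d\tau}=I+\mu,\qquad \frac{dI}{d\tau}=V-\tilde g\,(I+\mu).
\end{equation}
Let $Y_b<Y_p$ correspond to $b_k$ and $p_k$. From $z(b_k)^2=H$ we get $Y_b\to\sqrt2$. By \eqref{eq:descent}, $Y_p$ is bounded. By \eqref{eq:rate},
\[
V=\tilde g(Y_p)\big(1+\mu(Y_p)\big)=Y_p+o(1).
\]
Since $dI+\tilde g\,dY=V\,d\tau$, the solution of \eqref{eq:rescaled} travels from $(Y_b,0)$ to $(Y_p,1)$ in the time
\[
\frac1V\left(1+\int_{Y_b}^{Y_p}\tilde g\,dY\right).
\]
Let $\bar V\ge\sqrt2$ be any subsequential limit of $V$. Along that subsequence, the travel time tends to $\bar V/2$. By continuous dependence, the solution of \eqref{eq:limit} with parameter $\bar V$ is at $(\bar V,1)$ at time $\bar V/2$. Hence $\nu$ exists, and $V\to\nu$ by uniqueness.

Thus $c_k\sim\nu\sqrt\sigma H^{3/2}$. Comparing this with \eqref{eq:geometric} for $j=k$ gives \eqref{eq:airy}.
\end{proof}

\begin{Remark}
Along \eqref{eq:limit}, $I+Y^2/2=1+V\tau$. The Riccati substitution $Y=2\psi_\tau/\psi$, classical in the study of fold points \cite{krupa2001}, leads to the Airy equation
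\[
2\psi_{\tau\tau}=(1+V\tau)\psi,\qquad \psi(0)=1,\qquad \psi_\tau(0)=1/\sqrt2 .
\]
Thus $\nu$ is the unique positive root of $2\psi_\tau(V/2)=V\psi(V/2)$. Summing the power series numerically gives $\nu\approx2.17$. This numerical value is not used in the proofs.
\end{Remark}

\begin{Remark}
The best-effort strategy for testing (BEST) of \cite{niazi2021} uses the smallest rate that stops the growth of $i$. At time zero this rate is $(1-\sigma)(i_0+\eps)$, which tends to $(1-\sigma)\eps$ as $i_0\to0$. By \eqref{eq:rate} and \eqref{eq:geometric}, the optimal chain starts just below the BEST rate when $\theta$ is close to one, and its rates then decrease geometrically to leading order.
\end{Remark}

\subsection{Sensitivity of the COST Policy}

Propositions~\ref{prop:floor} and~\ref{prop:airy} show that COST can cut the peak to a third, and far lower, when $\theta$ is close to one and $i_0$ is small. The rates that do so are confined to a narrow window.

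\begin{Proposition}\label{prop:window}
Let $\bar P=P+i_0$. Suppose that two constant rates $0<c<\tilde c$, applied from time zero for possibly different finite durations, both give a peak of at most $\bar P/3$. Then
\[
\frac{\tilde c-c}{c}\le\frac{\bar P}{3\eps w_*}\left[\exp\!\left(\frac{\bar P^2}{18\,(i_0+\eps)\ln R_0}\right)-1\right]^{-1}.
\]
\end{Proposition}

\begin{proof}
We first show that $c<2(i_0+\eps)$. Otherwise, $i+\eps w$ decreases on $[0,\xi_1]$ under the first policy, and $i'\le g-2\le-g$ there. Since $i(\xi_1)>0$, this gives $1-w(\xi_1)<i_0$. By \eqref{eq:rebound}, the peak then exceeds $P-i_0=\bar P-2i_0$. This is a contradiction, because both $i_0$ and the peak are at most $\bar P/3$.

Let $b$ be the value of $\xi_1$ for the second policy. On $[0,b]$, let $i$ and $\tilde\imath$ solve \eqref{eq:ode} from $i_0$ with the constant rates $c$ and $\tilde c$. By comparison, $i$ lies above $\tilde\imath>0$ and below the trajectory of the first policy, whose rate never exceeds $c$. Hence $0<\tilde\imath\le i\le\bar P/3$. Also, $z(b)^2<\bar P/3$ by \eqref{eq:rebound}.

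Put $x=i+\eps w$ and $\tilde x=\tilde\imath+\eps w$. Integrating \eqref{eq:ode} gives
\[
\int_0^b\frac cx\,d\xi=\bar P-z(b)^2-i(b)\ge\frac{\bar P}3 .
\]
By the Cauchy--Schwarz inequality,
\[
A:=\int_0^b\frac c{x^2}\,d\xi\ge\frac{\bar P^2}{9cb}\ge\frac{\bar P^2}{18\,(i_0+\eps)\ln R_0}.
\]
Let $\Delta=i-\tilde\imath$ and $m=\eps w_*(\tilde c-c)/c$. Since $\eps w_*\le\tilde x\le x$,
\[
\Delta'=\frac{\tilde c-c}{x}+\frac{\tilde c\,\Delta}{x\tilde x}\ge\frac c{x^2}\,(\Delta+m).
\]
As $\Delta(0)=0$, we obtain $m(e^A-1)\le\Delta(b)\le\bar P/3$, which is the claim.
\end{proof}

For fixed $R_0$ and $i_0=O(1-\theta)$, the relative width of the window is therefore exponentially small in $1/(1-\theta)$, even if the stopping time is optimized for each rate. Under the approximation $x_T\approx(1-\theta)N$, this width does not depend on $\theta$.

\section{Conclusion}\label{sec:conclusion}

In the SIDUR model with constant parameters and $\theta<1$, a large stockpile cannot replace the freedom to lower the testing rate. With $k$ reductions, the peak stays above the height of a chain of $k+1$ equal waves. Untargeted testing gains less than a factor of $(2k+1)^2$. Highly specific testing lowers the floor to the order $(1-\theta)^{2k/(2k+1)}$, but a constant rate fixed at the onset obtains this gain only with exponentially precise tuning.

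These results concern a deterministic model, in which the infection is never eliminated. The policies that approach the floor pass through very low prevalence, where random extinction and imported cases would matter. Determining the floor in the presence of these effects, or of a time-varying infection rate, is left open.

\end{document}
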